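# Federated Learning Without Smoothness: Optimal Online Client Selection for Every Availability and Budget Sequence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A federated learning server must train one model for several client groups while the supply of clients and the number it may contact change from round to round. Ribero, Vikalo and de Veciana gave an $O(1/\sqrt T)$ guarantee for this problem, assuming ergodic availability, smooth losses and bounded stochastic gradients. We remove the first two assumptions and weaken the third to Lipschitz group losses. For every sequence of availabilities and budgets, and every noise level, an explicit online recursion selects clients and determines a round $T_\epsilon$ by which our algorithm finds a $(\delta,O(\epsilon))$-Goldstein stationary point. Conversely, for small $\epsilon$ and group weights bounded away from one, no randomized method can guarantee error below $c\epsilon$ by that round in all dimensions, even with foresight of the sequence and adaptive local computation. The bounds differ by no logarithmic factor and no factor depending on the number of groups. For smooth losses and ergodic availability, the $O(1/\sqrt T)$ rate follows along almost every realization.**

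***Index Terms*—Federated learning, client intermittency, nonsmooth optimization, lower bounds.**

## I. INTRODUCTION

Cross-device federated learning (FL) fits a model $\mathbf w\in\mathbb R^d$ to data held by devices that come and go. In the formulation of Ribero, Vikalo and de Veciana [1], the devices form $M$ groups, group $j$ draws data from $\mathcal D_j$, and the server minimizes

$$F(\mathbf w)=\sum_{j=1}^M p_jF_j(\mathbf w),\qquad F_j(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_j}f(\mathbf w;\xi),\tag{1}$$

where the weights $p_j>0$ sum to one.

The main theorem of [1] and its corollary bound the squared gradient norm after $T$ rounds by $O((1+\sigma_T)/\sqrt T+1/T)$. Here $\sigma_T$ measures the variance of client sampling. It is controlled through $\sum_jp_j^2/s_j$, where $s_j$ is the long-term participation of group $j$. A second theorem compares this variance asymptotically with that of a policy that knows the future.

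Three questions remain. Networks with ReLU units are not smooth, so what can be guaranteed for them? What happens on an availability trace that is not stationary? And could another method extract more from the same trace?

### A. Contributions

Theorem 1 gives a finite-time guarantee without smoothness, ergodicity or almost surely bounded gradients. The algorithm sees only current availability and never exceeds the budget. Corollary 1.1 recovers the rate of [1].

Theorem 2 gives a matching lower bound for each individual sequence. It covers arbitrary selection, aggregation and local training rules. Thus the comparison with a genie holds at finite horizons and for the optimization error itself, up to a constant factor.

### B. Related Work

Intermittent participation with smooth losses is studied in [1]–[5]. Tyurin [6] gives time complexities for smooth problems under arbitrary worker dynamics, without a selection budget.

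For Lipschitz losses, Zhang et al. [7] initiated the complexity theory of Goldstein stationarity. Cutkosky, Mehta and Orabona [8] attained the optimal $O(\delta^{-1}\epsilon^{-3})$ stochastic complexity on one machine. Kornowski [9] proved a matching bound for zero-respecting methods with exact gradients. The decentralized extensions [10], [11] do not address externally imposed absences. We know of no earlier published characterization for a given availability and budget sequence.

*Remark 1.* Our algorithm uses the online-to-nonconvex conversion of [8]. Its selection rule resembles max-weight scheduling [12], and its averaging conserves mass as in push-sum [13]. The lower bound uses zero-chains and random rotations [14] and Bernoulli masks [15]. Blocks of coordinates, an order statistic and a direction certifying non-stationarity also appear in [9]. The new ingredients are the recursion (2)–(4), the associated aggregation rule, and the construction of hard group losses from a time reversal of that recursion.

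## II. PRELIMINARIES

**Notation.** We write $\Pi$ for projection onto the Euclidean unit ball, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $\omega[t,t']=\omega_t+\dots+\omega_{t'}$. Matrices carry the Frobenius norm.

### A. Federated Learning

**Definition 1** ([7]). *For $\delta>0$, let $\|\nabla F(\mathbf w)\|_\delta$ be the distance from zero to the convex hull of $\{\nabla F(\mathbf w'):\|\mathbf w'-\mathbf w\|\le\delta\}$. The point $\mathbf w$ is $(\delta,\epsilon)$-Goldstein stationary if this distance is at most $\epsilon$.*

If $\nabla F$ is $L$-Lipschitz, then $\|\nabla F(\mathbf w)\|\le\|\nabla F(\mathbf w)\|_\delta+L\delta$.

### B. System model

In round $t$, group $j$ has $a_j(t)$ available clients and the budget is $k(t)$. These are arbitrary nonnegative integers. As in [1], the feasible mean participations are

$$\mathcal R_t=\Big\{\mathbf r:\ 0\le r_j\le a_j(t),\ \sum_jr_j\le k(t)\Big\}.$$

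We treat the sequence as fixed. If it is random and independent of the data, all statements are conditional on it.

**Definition 2.** *In each round, a* **federated method** *selects at most $k(t)$ available clients and sends them arbitrary messages. Each selected client draws $T_L$ fresh independent samples. It evaluates their losses and gradients at a bounded number of adaptively chosen points and reports to the server. The method may be randomized.*

The budget thus holds surely, whereas [1] imposes it in expectation.

## III. THE SELECTION MODEL

### A. Algorithm description

Let $G$, $\sigma_L^2$ and $\Delta$ bound the group gradients, the noise variance and the initial suboptimality. For $\delta>0$ and $0<\epsilon\le G$, set

$$q=\frac{G^2}{G^2+\sigma_L^2/T_L},\qquad n=\frac{G^2}{\epsilon^2},\qquad B=\Big\lceil\frac{\Delta}{\delta\epsilon}\Big\rceil,\qquad \eta=\frac1{3G\sqrt n}.$$

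The algorithm runs $B$ epochs. Within an epoch, rounds are numbered from one.

**Client selection policy.** The model follows a path parametrized by a clock. The backlog $Q_j$ is the amount of that path on which group $j$ has not yet reported. Each epoch starts with $Q_j(0)=0$. In round $t$, the clock advances by the number $\omega_t$ for which

$$\alpha_j(t)=Q_j(t-1)+\omega_t,\qquad \sum_jp_j\sqrt{\alpha_j(t)}=1.\tag{2}$$

The server then solves a convex problem and updates the backlogs:

$$\mathbf r(t)\in\arg\min_{\mathbf r\in\mathcal R_t}\ \sum_jp_j\Big(\sqrt{\alpha_j(t)}-\frac{qr_j}{p_j}\Big)_+^3,\tag{3}$$

$$Q_j(t)=\Big(\sqrt{\alpha_j(t)}-\frac{qr_j(t)}{p_j}\Big)_+^2.\tag{4}$$

Since $\sum_jp_j\sqrt{Q_j(t-1)}\le1$, equation (2) has a unique solution $\omega_t\in[0,1]$. The epoch ends once its total clock $\Omega$ reaches $n$, so $\Omega\le2n$.

**Definition 3.** *$T_\epsilon\in\mathbb N\cup\{\infty\}$ is the number of rounds needed to complete $B$ epochs.*

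This number is determined by the sequence and the parameters. It does not depend on the observed gradients.

Each available client of group $j$ is selected with probability $r_j(t)/a_j(t)$. We use dependent rounding [16]: for any probabilities $\pi_i$, it produces a set with these inclusion probabilities, size at most $\lceil\sum_i\pi_i\rceil$, and pairwise inclusion probabilities at most $\pi_i\pi_{i'}$.

**Aggregation.** Round $t$ occupies a clock interval of length $\omega_t$. On it, the model $\mathbf w(c)$ moves with velocity $\frac{\delta}{2n}\mathbf x(c)$, where $\mathbf x(c)=\mathbf x_t$ and $\mathbf x_1=0$.

The server keeps one stack of clock instants per group. It pushes the new interval on every stack, raising stack $j$ to height $\alpha_j(t)$. It then removes the top portion $P_j(t)$, leaving height $Q_j(t)$. An instant $c$ placed at height $\ell_j(c)$ carries mass density

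$$m_j(c)=\frac{p_j}{2\sqrt{\ell_j(c)}}.$$

The mass removed in round $t$ is $\mu_t=\sum_jp_j(\sqrt{\alpha_j(t)}-\sqrt{Q_j(t)})\le1$. By (2), the mass pushed in round $t$ is $\mu_{t-1}$, with $\mu_0=1$.

Put $\gamma_j(t)=p_j(\alpha_j(t)-Q_j(t))$. A selected client of group $j$ averages $T_L$ stochastic gradients at $\mathbf w(c)$, for $c$ uniform on $P_j(t)$, and multiplies the result by $\gamma_j(t)/r_j(t)$. Groups with $\gamma_j(t)=0$ are omitted, here and in sums involving this ratio. With $\mathbf g_t$ the sum of the reports, the server sets

$$\bar{\mathbf x}_t=\frac{\mathbf x_t+\sum_j\int_{P_j(t)}m_j(c)\mathbf x(c)\,dc}{1+\mu_t},\qquad \mathbf x_{t+1}=\Pi\Big(\bar{\mathbf x}_t-\frac{\eta\mathbf g_t}{1+\mu_t}\Big).\tag{5}$$

**Algorithm 1** Backlog-based selection and aggregation.

1. Start at $\mathbf w^0$. For each epoch $b=1,\dots,B$, empty the stacks, set $\mathbf x_1=0$, and continue from the current model.
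2. In each round, compute (2)–(4), move the model, collect $\mathbf g_t$, and apply (5).
3. When the epoch ends, record $\hat{\mathbf g}_b=\sum_t\mathbf g_t$.
4. Choose uniformly among the $\lceil B/2\rceil$ epochs with smallest $\|\hat{\mathbf g}_b\|$. Return that epoch's starting model $\hat{\mathbf w}$.

*Remark 2.* The server needs only the sum of the reports and tracks no individual client. It does store the path of the current epoch.

### B. Analysis of the algorithm

**Algorithm convergence.** Both of the following assumptions are implied by those of [1].

**Assumption 1.** *Each $F_j$ is differentiable, $\|\nabla F_j\|\le G$, and $F(\mathbf w^0)-\inf F\le\Delta$.*

**Assumption 2.** *For $\xi\sim\mathcal D_j$, the gradient $\nabla f(\mathbf w;\xi)$ has mean $\nabla F_j(\mathbf w)$ and variance at most $\sigma_L^2$.*

Nondifferentiable Lipschitz losses reduce to this case by an arbitrarily small random perturbation of the query points [8, Sec. 2].

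**Theorem 1.** *Under Assumptions 1–2, for every availability and budget sequence with $T_\epsilon<\infty$, Algorithm 1 stops after $T_\epsilon$ rounds and*

$$\mathbb E\|\nabla F(\hat{\mathbf w})\|_\delta^2\le(44\epsilon)^2.$$

Call a window of $W$ rounds *$\bar\sigma$-good* if it admits feasible vectors whose average $\mathbf s$ satisfies $\sum_jp_j^2/s_j\le\bar\sigma$.

**Corollary 1.1.** *Suppose also that the availability and budget process is stationary and ergodic, and that a window of $W$ rounds is $\bar\sigma$-good with probability at least $1/2$. Put*

$$V=\max\{WG^2,\ \bar\sigma(G^2+\sigma_L^2/T_L)\}.$$

*There is an almost surely finite $T_0$ such that, for all $\delta>0$ and $\epsilon\le\min\{G,\Delta/\delta\}$,*

$$T_\epsilon\le\max\{T_0,\ 192V\Delta/(\delta\epsilon^3)\}.$$

*If $F$ is $L$-smooth, take $\epsilon=(192VL\Delta/T)^{1/4}$ and $\delta=\epsilon/L$. For almost every realization and all large $T$, the algorithm stops within $T$ rounds with $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2=O(\sqrt{VL\Delta/T})$.*

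**Discussion of Corollary 1.1.** By the ergodic theorem, any $\bar\sigma$ above the optimal long-term value of $\sum_jp_j^2/s_j$ in [1] is admissible once $W$ is large. Only the average loss needs to be smooth.

Conditioning on availability is necessary for this rate. Let $F_j$ be either $\sin w$ or $\cos w$, and let all other losses vanish. While group $j$ is absent, the two cases are indistinguishable, and their squared gradients sum to $p_j^2$. For a stationary renewal process whose absences have tail $t^{-5/4}$, an initial absence of $T$ rounds has probability of order $T^{-1/4}$.

**Optimality of the selection policy.** The round $T_\epsilon$ is also a barrier for every other method.

**Theorem 2.** *Fix any availability and budget sequence, any $\sigma_L\ge0$ and $T_L\ge1$, and any bound on the number of local queries. Let $\epsilon\le\min\{\Delta/\delta,\ G^2\delta/\Delta\}$, and let $T\le T_\epsilon$ be a positive integer. There is a dimension $d$ with the following property. For every $T$-round federated method, even one that knows the whole sequence, some losses satisfying Assumptions 1–2 force*

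$$\Pr\Big[\|\nabla F(\hat{\mathbf w})\|_\delta\ge\frac{(1-\max_jp_j)\,\epsilon}{16000}\Big]\ge\frac12.$$

For example, if $\max_jp_j\le1/2$, the minimax error at round $T_\epsilon$ is $\Theta(\epsilon)$ with universal constants.

*Remark 3.* Some condition on the weights is needed, since for $M=1$ and $\sigma_L=0$ one client can solve the problem alone. The range of $\epsilon$ agrees with that of [9] up to constants. The hard losses depend on the sequence, and their dimension may be exponential in $T$. We do not claim optimality for a prescribed smoothness constant, or for losses chosen before a random sequence is drawn.

## IV. EXAMPLES

We report no experiments. Instead we evaluate $T_\epsilon$ in two cases, using Lemma 3 of Appendix C.

### A. Constant availability

Let $\mathcal R_t=\mathcal R$, $W=1$ and $\bar\sigma=\min_{\mathbf r\in\mathcal R}\sum_jp_j^2/r_j$. Suppose $n\ge2/\min_jp_j^2$. Since $Q_j\le p_j^{-2}$, a complete epoch of $\tau$ rounds has $\sum_t\gamma_j(t)\ge p_j\Omega/2$. Cauchy–Schwarz and Lemma 3 give

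$$\frac{\bar\sigma\Omega^2}{4\tau}\le\sum_{t,j}\frac{\gamma_j(t)^2}{r_j(t)}\le2q\Omega.$$

Also $\tau\ge\Omega\ge n$. With Corollary 1.1, this gives $T_\epsilon=\Theta(V\Delta/(\delta\epsilon^3))$ for small $\epsilon$. Here the variance objective of [1] determines the minimax complexity.

### B. Exact gradients

Let $\sigma_L=0$. Then (3) empties stack $j$ whenever $a_j(t),k(t)\ge1$. Cut an epoch after each such round, obtaining a partition $\mathcal J_j$, and define

$$\mathcal E(\nu)=\sum_jp_j\sum_{J\in\mathcal J_j}\nu(J)^{3/2},\qquad \nu(J)=\sum_{t\in J}\nu_t.$$

Lemma 3(a) says $\mathcal E(\omega)\le\frac32\Omega$. For any probability vector $\nu$, (2) and Hölder's inequality give

$$1\le\sum_jp_j\sum_{J\in\mathcal J_j}\nu(J)\sqrt{\omega(J)}\le\mathcal E(\nu)^{2/3}\mathcal E(\omega)^{1/3}.$$

Together with the choice $\nu=\omega/\Omega$, this shows $\frac23\le\Omega(\min_\nu\mathcal E(\nu))^2\le\frac94$.

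If group $j$ is reachable exactly every $d_j$ rounds and $\tau\ge\max_jd_j$, Jensen's inequality and uniform $\nu$ give $\min\mathcal E=\Theta(\sum_jp_j\sqrt{d_j/\tau})$. Intermittency therefore costs a factor $(\sum_jp_j\sqrt{d_j})^2$, whereas waiting for every group costs $\max_jd_j$. Similar square-root weights arise in cost-aware sampling [17].

## V. CONCLUSION

One online recursion describes how availability, budgets and noise jointly limit nonsmooth nonconvex FL, and it supplies a selection policy that meets the limit. It remains open whether Theorem 2 holds in polynomial dimension.

## APPENDIX A: NOTATION

| Symbol | Meaning |
|---|---|
| $\tau,\ \Omega$ | rounds and total clock of a possibly incomplete epoch |
| $\alpha_j(t),\ Q_j(t)$ | backlog before and after the reports of round $t$ |
| $D_t$ | $\sum_jp_j(\alpha_j(t)^{3/2}-Q_j(t)^{3/2})$ |
| $\mathbb E_t$ | expectation given all earlier rounds |
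| $\phi$ | smooth even function into $[0,1]$, equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, with $\lvert\phi'\rvert\le2$ |
| $\chi_\kappa(y)$ | $\int_0^y\phi(y'/\kappa)\,dy'$, at most $2\kappa$ in absolute value |

## APPENDIX B: PROOFS OF THEOREM 1 AND THEOREM 2

**Proof of Theorem 1.** Let $A=B^{-1}\sum_b\|\hat{\mathbf g}_b\|$. Average the first inequality of Lemma 4 over the epochs. The losses telescope and $G\sqrt n=n\epsilon$, so $\|A\|_{L^2}\le19n\epsilon$.

The chosen epoch has $\|\hat{\mathbf g}_b\|\le2A$, because at least half of the epochs have norm at least as large. Given the run, each epoch is chosen with probability at most $2/B$. Hence the vector $\mathbf y$ of Lemma 4, for the chosen epoch, has $L^2$ norm at most $4n\epsilon$. The second inequality of that lemma bounds the root-mean-square error by $(38+4+\sqrt2)\epsilon<44\epsilon$. □

**Proof of Corollary 1.1.** Consider a good window inside an epoch. Let $\lambda_j=\sqrt{\alpha_j}$ in its first round, let $\lambda_j'$ be the minimum of $\sqrt{Q_j(t)}$ over the window, and put $\mu=\sum_jp_j\lambda_j'$. Backlogs decrease only through (4), so, summing over the window,

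$$\sum_tD_t\ge\sum_jp_j(\lambda_j-\lambda_j')^3\ge(1-\mu)^3.$$

Lemma 3(b) and Cauchy–Schwarz also give $\sum_tD_t\ge3qW\sum_js_j\lambda_j'^2\ge3qW\mu^2/\bar\sigma$. Thus $\sum_tD_t\ge D_*:=\frac18\min\{1,qW/\bar\sigma\}$. By Lemma 3(a), at most $3n/D_*+1\le4n/D_*$ disjoint good windows start in any epoch.

By the ergodic theorem, for all $T$ beyond some finite $T_0$, the first $T$ rounds contain at least $T/3$ good windows. At least $T/(3W)$ of them are disjoint. If $T_0\le T\le T_\epsilon$, it follows that $T\le96nB\max\{W,\bar\sigma/q\}$. Now use $B\le2\Delta/(\delta\epsilon)$. The smooth case follows from $\|\nabla F\|\le\|\nabla F\|_\delta+\epsilon$. □

**Proof of Theorem 2.** Take $\mathbf w^0=0$ and assume $\rho=(1-\max_jp_j)/2>0$. The range of $\epsilon$ gives $n\ge1$ and $B\le2\Delta/(\delta\epsilon)\le2n$. Assign labels $\iota(j)\in\{2,3\}$ by putting each group in turn into the lighter class. Each class then has weight at most $1-\rho$.

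The $T$ rounds form at most $B$ epochs. Apply Lemma 5 to each, now numbering rounds globally. Below, $o(1)$ denotes a quantity made uniformly as small as desired by choosing $\zeta$ small, then $\kappa$ small, then $R\ge\delta$ large.

*Step 1: Stage vectors.* List three stages $(t,1),(t,2),(t,3)$ for each round, and add a *key* stage after each epoch. An epoch's stages and its key form a block. Let $S$ be the number of stages.

Define $\mathbf u\in\mathbb R^S$ to equal $\sqrt{\nu_t}$ on the stages of round $t$ and $\sqrt n$ on keys. Its restriction $\mathbf u_b$ to block $b$ satisfies $\|\mathbf u_b\|^2\le39\Omega+n<81n$.

Define vectors $\mathbf v_{j,s}$ as follows, where $\mathbf e_s$ is a coordinate vector.

- If $s$ is a key, $\mathbf v_{j,s}=\mathbf e_s$.
- If $s=(t,i)$ and $E_j(t)>t$, restrict $\mathbf u$ to the stages from $s$ through $(E_j(t),1)$ and normalize. A zero restriction stays zero.
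- If $s=(t,i)$ and $E_j(t)=t$, take $0$ when $i=\iota(j)$ and $\mathbf e_s$ otherwise.

The vector $\mathbf v_s=\sum_jp_j\mathbf v_{j,s}$ is supported in the block of $s$, at or after $s$. Moreover,

$$\langle\mathbf v_s,\mathbf u\rangle\ge\rho/2.\tag{6}$$

This is clear for keys. For $s=(t,i)$, we have $\langle\mathbf v_{j,s},\mathbf u\rangle\ge\sqrt{\nu[t,E_j(t)]}$ unless the third rule gives zero. The exceptional groups have weight at most $1-\rho$, and their square root takes its smallest possible value $\sqrt{\nu_t}$. The others therefore contribute at least a fraction $\rho$ of the sum in Lemma 5(b).

*Step 2: Losses.* Take $H$ and $\kappa_*$ from Lemma 6. A sample will contain a mask $\xi\in\{0,1\}^N$ with independent entries of mean $q_0=G^2/(G^2+\sigma_L^2)$. A client *sees* row $l$ if one of its masks has $\xi_l=1$. This has probability at most $\min\{1,T_Lq_0\}\le2q$. Draw masks in advance for all available clients. Choose a multiple $N$ of four so large that, with probability at least $3/4$, each client sees at most $3qN$ rows.

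Let $\Lambda_0:\mathbb R^N\to\mathbb R$ be $\sqrt N$ times the mean of the middle $N/2$ order statistics. It is odd and positively homogeneous, and it vanishes when at most $N/4$ entries are nonzero. Convolve it with a smooth symmetric density supported in the cube of half-width $\kappa_*/\sqrt N$, obtaining $\Lambda$. Then $\Lambda(0)=0$, $\|\nabla\Lambda\|\le\sqrt2$, the entries of $\nabla\Lambda$ sum to $\sqrt N$, and

$$|\Lambda-\Lambda_0|\le\kappa_*,\qquad |\langle\nabla\Lambda(\mathbf y),\mathbf y\rangle-\Lambda(\mathbf y)|\le\kappa_*.\tag{7}$$

The last inequality follows from Euler's identity for $\Lambda_0$.

For $Y\in\mathbb R^{N\times S}$, set $z_s(Y)=\Lambda(Y\mathbf v_s)$, $\Phi=H\circ\mathbf z$, and

$$\Gamma_j(Y)=\sum_s\partial_sH(\mathbf z(Y))\,\nabla\Lambda(Y\mathbf v_s)\,\mathbf v_{j,s}^\top.$$

These fields have bounded derivatives and satisfy $\sum_jp_j\Gamma_j=\nabla\Phi$. By Lemma 6(a), $\|\Gamma_j\|\le\sqrt2(1+\sqrt{B/n}+\zeta)<3.45$.

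Let $\psi(y)=y-\chi_\kappa(y)$, which is 1-Lipschitz and vanishes on $[-\kappa,\kappa]$. Applying both functions entrywise, define

$$f_j(Y;\xi)=\Phi(\psi(Y))+q_0^{-1}\big\langle\operatorname{diag}(\xi)\Gamma_j(\psi(Y)),\ \chi_\kappa(Y)\big\rangle.$$

Let $\bar F_j=\mathbb Ef_j$ and $\bar F=\sum_jp_j\bar F_j$. Since $\psi'+\chi_\kappa'=1$ and $|\chi_\kappa|\le2\kappa$,

$$\bar F_j(0)=0,\qquad\|\nabla\bar F_j\|\le7,\qquad\nabla\bar F(Y)=\nabla\Phi(\psi(Y))+o(1).\tag{8}$$

Let $U$ be a uniformly random $d\times NS$ matrix with orthonormal columns, indexed by the entries of $Y$. Put

$$\tilde f_j(\mathbf w;\xi)=\phi\Big(\frac{\|\mathbf w\|}{2R}\Big)f_j(U^\top\mathbf w;\xi)+106\int_0^{\|\mathbf w\|}(1-\phi(y/R))\,dy.\tag{9}$$

The mean of the first term has gradient norm at most $7+28=35$, so the mean of (9) is 141-Lipschitz. The weighted mean $\tilde F$ vanishes at zero and is at least $-14B\delta/\sqrt n$.

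In $\nabla\tilde f_j$, the coefficient of $\xi_l/q_0$ has norm at most that of row $l$ of $\Gamma_j$, plus $o(1)$. By independence, the variance is at most $49(1-q_0)/q_0=49\sigma_L^2/G^2$. Hence the losses $f(\mathbf w;(j,\xi))=\frac G{141}\tilde f_j(\mathbf w;\xi)$ satisfy Assumptions 1–2.

*Step 3: What a client can learn.* Fix masks satisfying the row bound, and fix any feasible pattern of selected clients. Let $K_t$ contain all entries in stages before $(t,1)$. For each client selected in a round $t'<t$ from a group with $E_j(t')\ge t$, also include the entries in the rows it sees and in the stages of rounds up to $E_j(t')$. By Lemma 5(c), at most $N/8$ rows contain an entry of $K_t$ at or after $(t,1)$.

For a client of group $j$ selected in round $t$, enlarge $K_t$ to a set $K$ as follows. In each case, suppose $Y$ is supported on $K$.

- If $E_j(t)>t$, add the entries in its rows and in the stages of rounds up to $E_j(t)$. Lemma 5(c) forces $q\le1/24$, so at most $N/4$ rows of $Y$ are nonzero at or after $(t,1)$. By (7) and Lemma 6(c), $\partial_sH=0$ for $s>(t,1)$. Since $E_j$ is nondecreasing, the remaining vectors $\mathbf v_{j,s}$ end by round $E_j(t)$.
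- If $E_j(t)=t$, add all entries in stages before $s_0=(t,\iota(j))$. The same argument gives $\partial_sH=0$ for $s>s_0$. Also $\mathbf v_{j,s_0}=0$, and all earlier $\mathbf v_{j,s}$ end before $s_0$.

In both cases, $\operatorname{diag}(\xi)\Gamma_j(Y)$ is supported on $K$ for each of the client's masks. Writing $Y_K$ for restriction to $K$, we obtain

$$f_j(Y;\xi)=f_j(Y_K;\xi)\quad\text{if all entries of }Y\text{ outside }K\text{ lie in }(-\kappa,\kappa).\tag{10}$$

Each set $K$ contains the sets of all clients from earlier rounds. None contains an entry of the last key.

*Step 4: Random rotation.* Fix also the method's random seed. Consider a modified run in which each client is answered using (9) with $(U^\top\mathbf w)_K$ in place of $U^\top\mathbf w$. Stop this run if it departs from the fixed pattern.

Each query depends only on the columns of $U$ in its client's set $K$. The output does not depend on the columns of the last key. Given the relevant columns, any other column is uniform on a unit sphere in a subspace of dimension at least $d-NS$. For a query or output of norm at most $4R$, its inner product with that column has magnitude at least $\kappa$ with probability at most $16R^2/(\kappa^2(d-NS))$.

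There are finitely many patterns, queries and columns. For large $d$, none of these events occurs with probability at least $3/4$. In that case the true run agrees, by induction, with the modified run for its own pattern. Indeed, (10) holds near every query of norm at most $4R$, and (9) does not depend on $U$ near any other query.

Averaging over masks and seeds, we can fix $U$ so that, with probability at least $1/2$, either $\|\hat{\mathbf w}\|>4R$ or $z_S(\psi(U^\top\hat{\mathbf w}))=0$.

*Step 5: The output is not stationary.* Work on that event. If $\|\hat{\mathbf w}\|>4R$, put $\mathbf e=0$. Otherwise let $b$ be the first block whose key has $z_s(\psi(U^\top\hat{\mathbf w}))<4\delta$, and put $\mathbf e=U(\mathbf 1\mathbf u_b^\top)/(9\sqrt{nN})$. Thus $\|\mathbf e\|\le1$.

We claim that every $\mathbf w$ within distance $\delta$ of $\hat{\mathbf w}$ satisfies

$$\big\langle\nabla\tilde F(\mathbf w),\ \mathbf e-2\Pi(\mathbf w/R)\big\rangle\le-\frac{\rho}{18\sqrt n}+o(1).\tag{11}$$

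For $\|\mathbf w\|\ge2R$, the left side is at most $3\cdot35-106=-1$.

For $\|\mathbf w\|<2R$, the block $b$ is defined, the cutoff in (9) equals one, and the radial term contributes at most zero. Each $z_s\circ\psi$ is $\sqrt2$-Lipschitz, so Lemma 6(b) applies to block $b$. The derivative of $z_s$ along $\mathbf 1\mathbf u_b^\top/\sqrt N$ is $\langle\mathbf v_s,\mathbf u_b\rangle$. By (6), (8) and Lemma 6(a,b), the derivative of $\bar F\circ U^\top$ along $\mathbf e$ is at most $-\rho/(18\sqrt n)+o(1)$.

Finally, (7), (8) and Lemma 6(d) give $\langle\nabla\bar F(Y),Y\rangle\ge-C-o(1)\|Y\|$, with $C$ independent of $R$. The derivative along $-2\Pi(\mathbf w/R)$ is therefore at most $o(1)$. This proves (11).

Replacing $\Pi(\mathbf w/R)$ by $\Pi(\hat{\mathbf w}/R)$ changes (11) by at most $282\delta/R$. The resulting direction is fixed and has norm at most three. Hence $\|\nabla\tilde F(\hat{\mathbf w})\|_\delta\ge\rho/(55\sqrt n)$. Multiplying by $G/141$ proves the theorem. □

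## APPENDIX C: KEY LEMMAS

**Lemma 3.** *In any complete or incomplete epoch:*

*(a) $\sum_tD_t+\sum_jp_jQ_j(\tau)^{3/2}\le\frac32\Omega\le3n$.*

*(b) $3q\sum_jr_j'Q_j(t)\le D_t$ for every $\mathbf r'\in\mathcal R_t$.*

*(c) $\sum_j\gamma_j(t)^2/r_j(t)\le\frac43qD_t$ and $\mathbb E_t\|\mathbf g_t\|^2\le\frac83G^2D_t$.*

*Proof.* (a) The left side equals $\sum_{t,j}p_j(\alpha_j(t)^{3/2}-Q_j(t-1)^{3/2})$. Each difference is at most $\frac32\omega_t\sqrt{\alpha_j(t)}$. Apply (2).

(b) Write $\lambda_j=\sqrt{\alpha_j(t)}$ and $\lambda_j'=\sqrt{Q_j(t)}$. The objective in (3) has partial derivatives $-3qQ_j(t)$ at its minimizer, so $\sum_jr_j'Q_j(t)\le\sum_jr_j(t)Q_j(t)$. If $\lambda_j'>0$, then $qr_j(t)=p_j(\lambda_j-\lambda_j')$. Now use $3\lambda_j'^2(\lambda_j-\lambda_j')\le\lambda_j^3-\lambda_j'^3$.

(c) Put $\mu_{t,j}=p_j(\lambda_j-\lambda_j')\le qr_j(t)$. Then

$$\sum_j\frac{\gamma_j^2}{\mu_{t,j}}=\sum_jp_j(\lambda_j-\lambda_j')(\lambda_j+\lambda_j')^2\le\frac43D_t.$$

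This proves the first claim. Since $\sum_j\mu_{t,j}\le1$, it also gives $(\sum_j\gamma_j)^2\le\frac43D_t$. Independence of the samples and the pairwise inclusion bound yield

$$\mathbb E_t\|\mathbf g_t\|^2\le G^2\Big(\sum_j\gamma_j\Big)^2+\Big(G^2+\frac{\sigma_L^2}{T_L}\Big)\sum_j\frac{\gamma_j^2}{r_j}\le\frac83G^2D_t.\qquad\square$$

**Lemma 4.** *For a complete epoch, there are random quantities $\Xi$ and $\mathbf y$ with $\|\Xi\|_{L^2}\le17G\sqrt n$ and $\|\mathbf y\|_{L^2}\le G\sqrt{8n}$ such that*

$$\|\hat{\mathbf g}\|\le\frac{2n}\delta\big(F(\mathbf w(0))-F(\mathbf w(\Omega))\big)+\Xi,\qquad n\|\nabla F(\mathbf w(0))\|_\delta\le\|\hat{\mathbf g}\|+\|\mathbf y\|+G\sqrt{2n}.$$

*Proof.* We have $\bar{\mathbf g}_t:=\mathbb E_t\mathbf g_t=\sum_jp_j\int_{P_j(t)}\nabla F_j(\mathbf w(c))\,dc$. Put $\mathbf y=\sum_t(\mathbf g_t-\bar{\mathbf g}_t)$. Lemma 3 gives $\sum_t\mathbb E_t\|\mathbf g_t\|^2\le8G^2n$ surely, which bounds $\|\mathbf y\|_{L^2}$.

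The instants left on the stacks have weighted length

$$\sum_jp_jQ_j(\tau)\le\sqrt\Omega\sum_jp_j\sqrt{Q_j(\tau)}\le\sqrt{2n}.\tag{12}$$

The path stays within $\delta$ of its start, so $\Omega\|\nabla F(\mathbf w(0))\|_\delta\le\|\int_0^\Omega\nabla F(\mathbf w(c))\,dc\|$. This and (12) prove the second inequality.

For the first, let $\|\mathbf u\|\le1$ and $X_t=\sum_j\int_{P_j(t)}m_j\|\mathbf x(c)-\bar{\mathbf x}_t\|^2dc$. The projection inequality and the variance identity for the average in (5) give

$$2\eta\langle\mathbf g_t,\mathbf x_{t+1}-\mathbf u\rangle+X_t\le\|\mathbf x_t-\mathbf u\|^2+\sum_j\int_{P_j(t)}m_j\|\mathbf x(c)-\mathbf u\|^2dc-(1+\mu_t)\|\mathbf x_{t+1}-\mathbf u\|^2.$$

Sum over $t$. Round $t$ pushes mass $\mu_{t-1}$, and each instant is removed from each stack at most once. Thus the positive coefficient of $\|\mathbf x_t-\mathbf u\|^2$ is at most $1+\mu_{t-1}$, and the right sides sum to at most two. Choosing $\mathbf u$ opposite to $\hat{\mathbf g}$ gives

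$$\sum_t\langle\mathbf g_t,\mathbf x_{t+1}\rangle+\frac1{2\eta}\sum_tX_t\le\frac1\eta-\|\hat{\mathbf g}\|.\tag{13}$$

For $c\in P_j(t)$, Young's inequality gives

$$p_j\langle\nabla F_j(\mathbf w(c)),\mathbf x(c)-\bar{\mathbf x}_t\rangle\le\frac{m_j(c)}{2\eta}\|\mathbf x(c)-\bar{\mathbf x}_t\|^2+\eta G^2p_j\sqrt{\ell_j(c)}.$$

By (2), $\sum_jp_j\sqrt{\ell_j(c)}\le1$. Integrating and using (12)–(13), we obtain

$$\frac{2n}\delta\big(F(\mathbf w(\Omega))-F(\mathbf w(0))\big)=\int_0^\Omega\langle\nabla F(\mathbf w(c)),\mathbf x(c)\rangle\,dc\le\Xi-\|\hat{\mathbf g}\|,$$

where

$$\Xi=\frac1\eta+2\eta G^2n+G\sqrt{2n}+\sum_t\langle\bar{\mathbf g}_t-\mathbf g_t,\bar{\mathbf x}_t\rangle+\sum_t\langle\mathbf g_t,\bar{\mathbf x}_t-\mathbf x_{t+1}\rangle.$$

The first sum is a martingale with $L^2$ norm at most $G\sqrt{8n}$. Each term of the second has magnitude at most $\min\{\eta\|\mathbf g_t\|^2,2\|\mathbf g_t\|\}$. Splitting that sum into conditional means and a martingale bounds its norm by $8\eta G^2n+2G\sqrt{8n}$. The total is less than $17G\sqrt n$. □

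**Lemma 5.** *For any complete or incomplete epoch, there are numbers $\nu_t\ge0$ and nondecreasing maps $E_j$, with $t\le E_j(t)\le\tau$, such that:*

*(a) $\nu[1,\tau]\le13\Omega$.*

*(b) $\sum_jp_j\sqrt{\nu[t,E_j(t)]}\ge1/2$ for every $t$.*

*(c) For every $t$, any feasible selection contains at most $1/(24q)$ clients whose round $t'\le t$ and group $j$ satisfy $E_j(t')>t$.*

*Proof.* We first reverse time. Put $\beta_j(\tau+1)=0$. For $t=\tau,\dots,1$, choose $\tilde\omega_t\ge0$ so that

$$\beta_j(t)=\tilde\omega_t+\min\{Q_j(t),\beta_j(t+1)\},\qquad\sum_jp_j\sqrt{\beta_j(t)}=\frac12.$$

This is possible for the same reason as (2). Unrolling gives

$$\beta_j(t)\le\tilde\omega[t,\tau],\qquad\beta_j(t)\le\tilde\omega[t,t']+Q_j(t')\quad(t'\ge t).\tag{14}$$

Let $\Psi(a,b)=\int_b^\infty(\sqrt a-\sqrt y)_+dy$, so that $0\le\partial_a\Psi\le\sqrt a/2$. Define $Z_t=\sum_jp_j\Psi(\alpha_j(t),\beta_j(t))$, with $\alpha_j(\tau+1)=Q_j(\tau)$. Write $\beta_j^-=\beta_j(t)-\tilde\omega_t$. Since $\sum_jp_j(\sqrt{\alpha_j(t)}-\sqrt{\beta_j(t)})=1/2$,

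$$Z_t+\frac{\tilde\omega_t}2\le\sum_jp_j\Psi(\alpha_j(t),\beta_j^-)\le\frac{D_t}3+\sum_jp_j\Psi(Q_j(t),\beta_j^-)\le\frac{D_t}3+Z_{t+1}.$$

The last step uses $\Psi(Q,\min\{Q,b\})=\Psi(Q,b)$ and $Q_j(t)\le\alpha_j(t+1)$. As $Z_{\tau+1}=\frac13\sum_jp_jQ_j(\tau)^{3/2}$, Lemma 3(a) yields $\tilde\omega[1,\tau]\le\Omega$.

Next we lengthen this clock to enforce (c). Starting from $\theta_0=0$, define successively $o_t=\theta_{t-1}+\tilde\omega_t$ and

$$\operatorname{load}_t(x)=\sum_{t'\le t}\min\Big\{k(t'),\sum_{j:\ o_{t'}+Q_j(t')>x}a_j(t')\Big\}.$$

Let $\theta_t$ be the least $x\ge o_t$ with $\operatorname{load}_t(x)\le1/(24q)$, and put $\nu_t=\theta_t-\theta_{t-1}$. The intervals $[o_t,\theta_t)$ are disjoint. On each, the load exceeds the threshold and $x\ge o_{t'}$ for all $t'\le t$. Therefore

$$\sum_t(\theta_t-o_t)\le24q\sum_t\int_0^\infty\min\Big\{k(t),\sum_{j:\,Q_j(t)>y}a_j(t)\Big\}dy.$$

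The integral equals $\sum_jr_j'Q_j(t)$, where $\mathbf r'\in\mathcal R_t$ fills the budget in decreasing order of $Q_j(t)$. By Lemma 3(a,b), the right side is at most $12\Omega$. This proves (a).

Let $e_j(t)$ be the first $t''\ge t$ with $\theta_{t''}\ge o_t+Q_j(t)$, or $\tau$ if there is none. Set $E_j(t)=\min_{t'\ge t}e_j(t')$. By (14), $\nu[t,E_j(t)]\ge\beta_j(t)$, which proves (b). Finally, $t'\le t<E_j(t')$ implies $o_{t'}+Q_j(t')>\theta_t$. The number of clients in (c) is thus at most $\operatorname{load}_t(\theta_t)$. □

**Lemma 6.** *Divide $\{1,\dots,S\}$ into at most $B$ consecutive blocks, and let $s_b$ be the last index, or key, of block $b$. For every $\zeta>0$ there are $\kappa_*>0$ and a smooth $H:\mathbb R^S\to\mathbb R$, with bounded first and second derivatives, such that $H(0)=0$, $H\ge-13B\delta/\sqrt n$, and:*

*(a) $-\partial_sH=h_s^{(1)}+h_s^{(2)}/\sqrt n+h_s^{(3)}$. Here $h_s^{(1)}\ge0$, $\sum_sh_s^{(1)}\le1$ and $\sum_s|h_s^{(3)}|\le\zeta$, while $h_s^{(2)}\in[0,1]$ vanishes off the keys.*

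*(b) If $z_{s_a}\ge2\delta$ for all $a<b$ and $z_{s_b}\le6\delta$, then $h_s^{(1)}+h_s^{(2)}$ sums to at least one over block $b$.*

*(c) If $s\ge2$ and $|z_{s-1}|,|z_s|\le\kappa_*$, then $\partial_sH=0$.*

*(d) $\langle\nabla H(\mathbf z),\mathbf z\rangle$ is bounded below.*

*Proof.* Take a small $\vartheta\le1/2$. Put $\delta_s=\delta\vartheta^s$, $\kappa_*=\delta_S$ and $\phi_s=\phi(z_s/\delta_s)$. For $s$ in block $b$, let

$$\pi_s=\phi(z_{s_b}/\delta)\prod_{a<b}\big(1-\phi(z_{s_a}/\delta)\big)\prod_{s'<s,\ s'\text{ in block }b}(1-\phi_{s'}).$$

Define

$$H(\mathbf z)=-\sum_s\pi_s\chi_{\delta_s}(z_s)-\frac1{\sqrt n}\sum_b\int_0^{z_{s_b}}\big(1-\phi(y/\delta_{s_b})\big)\,\phi\big(y_+/(6\delta)\big)\,dy.$$

The regularity claims are immediate, and $H\ge-2S\delta\vartheta-12B\delta/\sqrt n$. Let $h_s^{(1)}=\pi_s\phi_s$, let $h_{s_b}^{(2)}$ be the integrand at $z_{s_b}$, and let $h_s^{(3)}=\sum_{s'}(\partial_s\pi_{s'})\chi_{\delta_{s'}}(z_{s'})$.

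(a) Telescoping within blocks and then across blocks gives $\sum_sh_s^{(1)}\le1$. Since $|\partial_s\pi_{s'}|\le2/\delta_{s'-1}$, we have $\sum_s|h_s^{(3)}|\le4S^2\vartheta$, which is at most $\zeta$ for small $\vartheta$.

(b) Under the hypothesis, $h_{s_b}^{(2)}=1-\phi_{s_b}$. The sum of $h_s^{(1)}$ over the block is $\phi(z_{s_b}/\delta)(1-\prod_s(1-\phi_s))$. This is at least $\phi_{s_b}$, because $\phi(z_{s_b}/\delta)=1$ whenever $\phi_{s_b}\ne0$.

(c) The condition on $z_{s-1}$ gives $\pi_s=0$. The condition on $z_s$ gives $h_s^{(2)}=h_s^{(3)}=0$.

(d) The bounded terms $h_s^{(1)}$ and $h_s^{(3)}$ vanish for $|z_s|\ge2\delta$. The term $h_s^{(2)}\in[0,1]$ vanishes for $z_s\ge12\delta$. □
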